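# Ranking from Outcomes: The Optimality of Evidence-Consistency

Claude

*Autonomous unpublished manuscript*

***Abstract*—A ranking of individuals by their probability of success must usually be learned from a single binary outcome per individual. Dwork, Kim, Reingold, Rothblum and Yona (FOCS 2019) gave two guarantees in this setting. Their Occam's razor finds a nearly optimal ranking in any given class, by exhaustive search. Their evidence-consistent rankings can be found efficiently, through multi-calibration, but promise only to match the outcome rates of a collection of groups. We show that the second guarantee delivers as much of the first as efficient computation allows.**

We take an arbitrary class of rankings, and ask the learner to tolerate irrelevant attributes and one *exception*: an unknown union of groups whose members form a tier of their own. Assuming that sparse noisy parity is hard, the class has a polynomial-time Occam's razor with a polynomial approximation factor *if and only if* reflexive evidence-consistency, for intersections of constantly many groups, forces a ranking to be accurate. This happens exactly when every cutoff of every ranking is the sign of a constant-degree polynomial with inverse-polynomial margin. For statistical query learners the characterization is unconditional, and evidence-consistency also matches their approximation factor and the exponent of their query complexity. These results depend on outcomes being unrepeatable: with two outcomes per individual, an exception costs only a polynomial overhead.

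***Index Terms*—ranking; multi-calibration; statistical queries; hardness of learning**

## I. INTRODUCTION

A student graduates or does not, once. The probability that she would graduate is never observed. Much of the theory of multi-group fairness grew out of this difficulty. In place of correct probabilities, it asks for predictions that agree with the observed outcomes on each of many overlapping groups [1]. Such *multi-calibrated* predictions are indistinguishable from the truth by the corresponding tests [2], and they support near-optimal decisions under many loss functions [3].

Dwork, Kim, Reingold, Rothblum and Yona [4] brought this perspective to ranking, and obtained two kinds of results. The first concerns the true probabilities $p^*$. A ranking is *$\varepsilon$-adjacent* to $p^*$ if some predictor that respects its order is within $\ell_1$-distance $\varepsilon$ of $p^*$. Their Occam's razor uses few samples to find a ranking whose adjacency is within a factor of about 3 of the best in a given class. Its running time is polynomial in the number of rankings, which is typically exponential. The second kind of result concerns the evidence alone. A ranking is *reflexively evidence-consistent* if, within each of its tiers, every group in a collection $\mathcal C$ succeeds at about the same rate, and these rates decrease down the ranking. Such rankings are essentially those induced by multi-calibrated predictors, and can be found in time polynomial in $|\mathcal C|$.

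The authors of [4] expected that any remaining weakness of this notion would be a weakness of $\mathcal C$. But a collection that we can afford to check is small, and a learner that knows the class of rankings might do far better than to check it. In this work, we ask how much accuracy is lost by settling for consistency with the evidence.

### A. Contributions and Results

**Exceptions.** Individuals have $N$ attributes. A ranking in our class orders them by $k$ binary *traits*, each an unknown function of a single attribute. Let $\mathcal C^t$ be the collection of groups obtained by fixing the values of at most $t$ attributes.

Some learners do beat $\mathcal C^t$. If success is determined by a halfspace, linear programming finds it, although its effect on every group in $\mathcal C^t$ may be exponentially small. We show that every such advantage is fragile, and that one small change to the class removes it. We allow an *exception*: the members of some unknown groups are assigned a common probability of success, whatever their traits. For example, grades may say nothing about the applicants from certain schools.

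**A Characterization.** Call a class *separable* if, for some constant $t$ and some $W=\mathrm{poly}(k)$, every cutoff of every ranking has a degree-$t$ polynomial with values in $[1,W]$ above the cutoff and in $[-W,-1]$ below it. We write $\mathrm{opt}$ for the best adjacency in the class. Our main result makes no structural assumption about the class, and none about the distribution of individuals.

**Theorem 1** (Characterization, informal)**.** *For a class of rankings $R$, consider the following statements.*

*(a) An efficient statistical query algorithm learns $R$ with an exception when $\mathrm{opt}=0$.*

*(b) For some constant $t$, whenever $p^*$ respects a ranking in $R$, every ranking that is reflexively evidence-consistent for $\mathcal C^t$, with inverse-polynomial slack, is $\varepsilon$-adjacent to $p^*$.*

*(c) $R$ is separable.*

*(d) A polynomial-time algorithm learns $R$ with an exception to adjacency $\mathrm{poly}(N)\cdot\mathrm{opt}+\varepsilon$.*

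*Statements (a), (b) and (c) are equivalent, and they imply (d). If sparse noisy parity is hard, all four are equivalent.*

Thus, whenever an efficient Occam's razor exists, multi-calibration is one. It needs no knowledge of $R$ beyond $t$ and $W$.

**Matching the Factor and the Exponent.** Against statistical query (SQ) algorithms [5], the comparison is sharper in two ways.

**Theorem 2** (Optimal factor, informal)**.** *If an efficient SQ algorithm learns $R$ with an exception to adjacency $\varphi\cdot\mathrm{opt}+\varepsilon$, then for some constant $t$, every ranking that is reflexively evidence-consistent for $\mathcal C^t$ competes with $R$ within the same factor $\varphi$.*

This theorem applies equally to any class of predictors.

**Theorem 3** (Optimal exponent, informal)**.** *Fix a single ranking whose cutoffs have maximum threshold degree $t$. Multi-calibration learns it with an exception using $O(N^t)$ statistical queries of constant tolerance. Every SQ algorithm of constant tolerance needs $\Omega(N^t)$ queries.*

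**Hiding a Tier.** If an evidence-consistent ranking is inaccurate, then it has a tier whose members differ, although no group in $\mathcal C^t$ reveals this. A learner could still exploit the *distribution* of the individuals in that tier, as algorithms for halfspaces do [6]. We use the exception to take this information away. We add exceptional individuals who make the attributes exactly $t$-wise uniform, and give them the tier's own success rate. The original tier remains an inverse-polynomial fraction of the population, but statistical queries can no longer find it.

For general algorithms we need a different construction. We show that any distribution over traits can be obtained from uniform bits by conditioning on constraints of *absolutely constant* width, in such a way that a few bits reveal only a few traits (Lemma V.2). Individuals who violate a constraint become exceptional. The outcomes are then a mixture of long noisy parities.

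**A Second Outcome.** The characterization rests on the fact that each individual is observed once.

**Theorem 4** (Two outcomes, informal)**.** *If a class of predictors is efficiently SQ learnable, then it is efficiently SQ learnable with an exception from two independent outcomes per individual.*

### B. Discussion

**The Variability of Evidence-Consistent Rankings.** In [4], it is proposed to judge $\mathcal C$ by how much the rankings consistent with it can differ. For a separable class that contains the truth, they all admit nearly the same predictor. For any other class, there is a population in which the evidence supports both a ranking that perfectly predicts success and the ranking in which everyone is tied. Theorem 1 shows that this ambiguity cannot be blamed on the choice of $\mathcal C^t$. Once an exception is allowed, no other fairness notion that an efficient SQ algorithm can attain guarantees accuracy for such a class.

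**The Scope of the Results.** Our hard populations place most of their mass in the exceptional tier. The lower bounds therefore apply to learners whose polynomial exponent does not depend on the accuracy. The factor in (d) may grow with the number of attributes, but not with the number of values that an attribute takes. For general polynomial-time algorithms that need only succeed when $\mathrm{opt}=0$, we prove that constant degree is necessary (Corollary V.4). We leave open whether an inverse-polynomial margin is necessary there as well.

### C. Further Related Work

In form, Theorem 1 resembles Raghavendra's theorem that a single algorithm is optimal for every constraint satisfaction problem [7]. The sufficiency of separability follows a known line of argument. Kalai [8] boosted weak correlations into accurate probabilities, Globus-Harris et al. [9] characterized when multi-calibration implies accuracy by a weak learning condition, and Burhanpurkar et al. [10] studied collections that force accuracy. Our contribution is the converse: when multi-calibration fails, so does every efficient learner. Casacuberta et al. [11] recently showed that multi-accuracy and agnostic learning for a given collection are equally hard, which is a different question.

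Margins are known to govern *correlational* queries, which cannot see the distribution of individuals [12], [13]. For general statistical queries, polynomial regression is essentially optimal for agnostic learning under the uniform and Gaussian distributions [14], [15]. Without a fixed distribution, SQ learnability can be separated even from dimension complexity [16]. Closest to Section IV is the work of Chen, Koehler, Moitra and Yau [17]. They observed that correlational algorithms tolerate Massart noise, and used a partial converse to obtain a lower bound for halfspaces. Stronger bounds for halfspaces appear in [18], [19]. An exception is a very restricted kind of instance-dependent noise, and our converse holds for every class.

We borrow several tools. Hiding a dual witness in blocks of variables comes from the pattern matrix method [20] and from [14]. Correcting a distribution to be $t$-wise uniform goes back to [21]. Lemma V.2 combines the sharing of wires from private circuits [22] with Tseitin constraints on expanders [23]. Encoding indices into a secret as attributes is standard in hardness of learning (e.g., [24]). Pairs of outcomes were used to measure the variance of $p^*$ in [25], [26].

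## II. RANKINGS, EVIDENCE AND EXCEPTIONS

In this section, we recall the notions that we need from [4], and then define the learning problem.

*a) Notation and preliminaries:* The universe is $\mathcal X=\Sigma^N$ for a finite alphabet $\Sigma$. Attributes are *binary* if $\Sigma=\{\pm1\}$. A *population* is a distribution $\mathcal D$ on $\mathcal X$ together with a function $p^*:\mathcal X\to[0,1]$. A sample is a pair $(x,y)$ with $x\sim\mathcal D$ and $y\sim\mathrm{Ber}(p^*(x))$. We write $\|f\|_1=\mathbf E_{\mathcal D}|f|$. A *statistical query* of tolerance $\tau$ is a function $\phi(x,y)\in[-1,1]$, and is answered by any number within $\tau$ of $\mathbf E[\phi]$.

On $\{\pm1\}^n$, let $U$ be the uniform distribution and $\chi_T(x)=\prod_{i\in T}x_i$. For a function $f$, let $\hat f(T)=\mathbf E_U[f\chi_T]$. For a distribution $\mu$, let $\hat\mu(T)=\mathbf E_\mu[\chi_T]$. At most $(n+1)^t$ sets $T$ have size at most $t$.

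### A. Rankings and evidence

**Definition II.1** (Ranking and adjacency)**.** *A ranking $r$ is an ordered partition of $\mathcal X$ into tiers $Q_1,\dots,Q_s$. Its prefixes are the sets $Q_1\cup\dots\cup Q_j$ for $0\le j\le s$. Let $\mathcal P(r)$ be the set of predictors $p:\mathcal X\to[0,1]$ that are constant on tiers and nonincreasing from $Q_1$ to $Q_s$. The adjacency of $r$ is*
$$\mathrm{adj}(r)=\min_{p\in\mathcal P(r)}\|p-p^*\|_1 .$$

In [4], each tier is labeled by the mass that precedes it. Only the order matters here. A time-bounded algorithm outputs a ranking as a circuit that computes a sorting key.

**Definition II.2** (Reflexive evidence-consistency)**.** *A ranking $r$ with $s$ tiers is $(\mathcal C,\alpha)$-reflexive-evidence-consistent if it has a witness $\tilde p\in\mathcal P(r)$ such that*
$$\big|\mathbf E[p^*-\tilde p\mid S\cap Q]\big|\le\alpha$$
*for every $S\in\mathcal C\cup\{\mathcal X\}$ with $\mathcal D(S)\ge\alpha$ and every tier $Q$ with $\mathcal D(Q\mid S)\ge\alpha/s$.*

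This is Definition V.6 of [4], with an exemption for groups that are too small to sample. Such rankings are induced by multi-calibrated predictors.

**Proposition II.3** ([1], [4, Section V-C])**.** *There is an algorithm that finds a $(\mathcal C,\alpha)$-reflexive-evidence-consistent ranking using $|\mathcal C|\cdot\mathrm{poly}(1/\alpha)$ statistical queries of tolerance $\mathrm{poly}(\alpha)$. Given membership tests for $\mathcal C$, such a ranking can also be found with probability $0.9$ from $\mathrm{poly}(\log|\mathcal C|,1/\alpha)$ samples, in time $\mathrm{poly}(|\mathcal C|,1/\alpha)$.*

Let $\mathcal C^t$ consist of the sets that fix the values of at most $t$ attributes, so that $|\mathcal C^t|\le(N|\Sigma|+1)^t$. We use evidence-consistency through the following consequence.

**Lemma II.4.** *Let $\tilde p$ witness that $r$ is $(\mathcal C^t,\alpha)$-reflexive-evidence-consistent. If $\chi:\mathcal X\to[-1,1]$ depends on at most $t$ attributes, then*
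$$\sum_{Q}\big|\mathbf E[\chi\cdot(p^*-\tilde p)\cdot\mathbf 1_Q]\big|\le2\alpha|\Sigma|^t,$$
*where the sum is over the tiers of $r$.*

*Proof.* First take $\chi=\mathbf 1_S$ with $S\in\mathcal C^t$. If $\mathcal D(S)<\alpha$, the sum is at most $\alpha$. Otherwise, the tiers tested by Definition II.2 contribute at most $\alpha$, and the others at most $s\cdot\alpha/s$. A general $\chi$ is a combination of at most $|\Sigma|^t$ such indicators, with coefficients in $[-1,1]$. ∎

### B. Learning with an exception

A *class of rankings* is a sequence $R=(R_k)$, where $R_k$ is a set of rankings of $\{\pm1\}^k$. A *class of predictors* $\mathcal H=(\mathcal H_k)$ is defined likewise. We identify $R$ with the class $\mathcal H_k=\bigcup_{r\in R_k}\mathcal P(r)$. A *trait* is a function $\mathcal X\to\{\pm1\}$ that depends on a single attribute.

**Definition II.6** (Extension)**.** *Let $h\in\mathcal H_k$ and $k+L\le N$. An extension of $h$ with $L$ flags is a predictor*
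$$h^+(x)=\begin{cases}h(z_1(x),\dots,z_k(x))&\text{if }f_1(x)=\dots=f_L(x)=1,\\ v&\text{otherwise,}\end{cases}$$
*where the $z_i$ and the flags $f_j$ are traits, and $v\in[0,1]$.*

In terms of rankings, the flagged individuals are taken out of the order and inserted together at one position.

**Definition II.7** (Learning with an exception)**.** *A learner is given $k,L,N,\Sigma$ and $\varepsilon\in(0,1)$, where $N\ge2$. It has factor $\varphi$ if, for every population and every extension $h^+$ with these parameters, with probability at least $2/3$ it outputs a ranking $\hat r$ with*
$$\mathrm{adj}(\hat r)\le\varphi\cdot\|p^*-h^+\|_1+\varepsilon .$$
*We allow $\varphi=\infty$, with $\infty\cdot0=0$, and call such a learner realizable. For an integer constant $c\ge1$:*

- *An efficient SQ learner handles binary attributes, and makes at most $(N/\varepsilon)^c$ queries of tolerance $(\varepsilon/N)^c$. Its factor is a function $\varphi(k,L)$. Its running time is unrestricted.*
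- *An efficient razor handles every alphabet, uses samples in any way, runs in time $(N|\Sigma|/\varepsilon)^c$, and has factor $N^c$.*

## III. WHEN THE EVIDENCE DETERMINES THE RANKING

We begin by identifying the classes for which evidence-consistency forces accuracy. For $A\subseteq\{\pm1\}^k$, let $F_A$ equal $1$ on $A$ and $-1$ elsewhere.

**Definition III.1** (Separability)**.** *A set $A$ is $(t,W)$-separable if some polynomial $g$ of degree at most $t$ satisfies $1\le F_A\cdot g\le W$ on $\{\pm1\}^k$. A ranking is $(t,W)$-separable if all of its prefixes are. A class $R$ is separable if there are a constant $t$ and a polynomial $W(k)$ such that every ranking in $R_k$ is $(t,W(k))$-separable.*

**Example III.2.** Ranking by a linear score with polynomially bounded integer weights is separable with $t=1$. The lexicographic order is not separable. Up to negating variables, one of its prefixes is the function ODD-MAX-BIT, and every integer polynomial of degree $t$ with this sign has weight $2^{\Omega(k/t^2)}$ [27]. Scaling $g$ by $(k+1)^t$ and rounding its coefficients shows that, for constant $t$, the bound $W$ must also be exponential.

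For a separable ranking, evidence-consistency gives a guarantee in the style of Occam's razor, even in the presence of an exception.

**Proposition III.3.** *Let $r$ be $(t,W)$-separable with $t\ge1$, and let $h^+$ be an extension of some $h\in\mathcal P(r)$ with $L$ flags. Put $\Phi=(W+1)(L+1)$. In any population, the witness $\tilde p$ of any $(\mathcal C^t,\alpha)$-reflexive-evidence-consistent ranking satisfies*
$$\|\tilde p-p^*\|_1\le\Phi\cdot\|p^*-h^+\|_1+2\alpha\Phi\big((k+L+1)|\Sigma|\big)^t .$$

*Proof.* Let $v$ be the exceptional value of $h^+$. Consider a tier $Q$ of the evidence-consistent ranking, on which $\tilde p=u$. The set $\{h>u\}$ is a prefix of $r$. Let $g$ be its separating polynomial, and define
$$g_Q(z,f)=g(z)+(W+1)\,\mathrm{sgn}(v-u)\sum_{j=1}^L\frac{1-f_j}{2}.$$
This polynomial has degree at most $t$ and is bounded by $\Phi-1$ on $\{\pm1\}^{k+L}$. Hence so are its Fourier coefficients.

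We have $g_Q\cdot(h^+-u)\ge|h^+-u|$ everywhere. For unflagged individuals this follows from the choice of $g$. For flagged individuals, either $v=u$, or $g_Q$ has the sign of $v-u$ and magnitude at least 1. Therefore
$$|p^*-u|\le|p^*-h^+|+g_Q\cdot(h^+-u)\le\Phi\,|p^*-h^+|+g_Q\cdot(p^*-u).$$
Multiply by $\mathbf 1_Q$, take expectations and sum over the tiers. The last term contributes at most
$$\Phi\sum_{|T|\le t}\sum_Q\big|\mathbf E[\chi_T(z,f)\cdot(p^*-\tilde p)\cdot\mathbf 1_Q]\big|.$$
Each $\chi_T(z,f)$ depends on at most $t$ attributes, so Lemma II.4 completes the proof. ∎

The converse needs only deterministic outcomes and no exception.

**Proposition III.4.** *Let $A\subseteq\{\pm1\}^k$ and $0<\alpha\le1/2$. Suppose that in every population on $\{\pm1\}^k$ with $p^*=\mathbf 1_A$, every $(\mathcal C^t,\alpha)$-reflexive-evidence-consistent ranking has adjacency at most $1/4$. Then $A$ is $(t,\alpha^{-2})$-separable.*

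*Proof.* Suppose that some $\mathcal D$ has $|\mathbf E_{\mathcal D}[F_A\chi_T]|<\alpha^2$ for all $|T|\le t$. The indicator of each $S\in\mathcal C^t$ is a convex combination of these functions $\pm\chi_T$. So $|\mathbf E[(p^*-\frac12)\mathbf 1_S]|<\alpha^2$, and the ranking with a single tier is evidence-consistent with witness $1/2$. Its adjacency is $\min\{\mathcal D(A),1-\mathcal D(A)\}>(1-\alpha^2)/2>1/4$, a contradiction.

Thus, under every $\mathcal D$, some $\pm\chi_T$ has correlation at least $\alpha^2$ with $F_A$. By the minimax theorem, some convex combination $g$ of these functions has $F_A\cdot g\ge\alpha^2$ everywhere. The polynomial $g/\alpha^2$ separates $A$. ∎

## IV. THE LIMITS OF STATISTICAL LEARNERS

We now show that what the groups in $\mathcal C^t$ miss can be hidden from every efficient SQ algorithm. Attributes are binary throughout this section.

Fix a population $(\mathcal D,p)$ on $\{\pm1\}^d$, a value $v\in[0,1]$ and an integer $t\ge0$. We think of the population as a single tier, and of $v$ as its predicted success rate. Define its *bias* and its *deviation* by
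$$\beta=\max_{|T|\le t}\big|\mathbf E_{\mathcal D}[(p-v)\chi_T]\big|,\qquad\Delta=\mathbf E_{\mathcal D}|p-v| .$$
The bias is the error that the evidence reveals. The deviation is the true error.

### A. Hiding a tier

Append $2t+1$ flag coordinates, and put
$$n=d+2t+1,\qquad\delta=\tfrac12(n+1)^{-t}.$$
Let $\mu$ be the distribution on $\{\pm1\}^n$ whose first $d$ coordinates follow $\mathcal D$ and whose flags all equal 1.

**Lemma IV.1.** *There is a distribution $\nu$ on $\{\pm1\}^n$ whose restriction to the unflagged points is $\delta\mu$, and such that $\hat\nu(T)=0$ whenever $1\le|T|\le t$.*

*Proof.* Let $U_{\rm odd}$ be uniform on the points with an odd number of flags equal to $-1$. All of these points are flagged. The only nonconstant character with nonzero mean under $U_{\rm odd}$ has degree $2t+1$. Hence the characters of degree at most $t$ are orthonormal under $U_{\rm odd}$. Define
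$$a=\sum_{|T|\le t}\hat\mu(T)\chi_T,\qquad\nu=\delta\mu+(1-\delta a)\cdot U_{\rm odd}.$$
Since $|\delta a|\le1/2$, the measure $\nu$ is nonnegative. For $|T|\le t$,
$$\hat\nu(T)=\delta\hat\mu(T)+\mathbf 1[T=\emptyset]-\delta\hat\mu(T)=\mathbf 1[T=\emptyset].$$
In particular, $\nu$ has total mass 1. ∎

Let $p^+$ equal $p$ on the unflagged points and $v$ elsewhere. Next, we hide the $n$ coordinates among $N$ attributes. Form $n$ disjoint blocks of $B=\lfloor N/n\rfloor$ attributes, and let $\pi$ select one attribute $\pi(j)$ uniformly and independently from each block $j$. Let $\nu_\pi$ be the distribution in which the selected attributes follow $\nu$ and all others are independent and uniform. Define $\mu_\pi$ in the same way, and let $p_\pi$ apply $p^+$ to the selected attributes.

**Lemma IV.2.** *Suppose $B\ge2n$. For every $\phi:\{\pm1\}^N\to\mathbb R$, every integer $j\ge0$, and all coefficients $|c_T|\le1$,*
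$$\mathbf E_\pi\Big[\Big(\sum_{T\subseteq[n],\,|T|>j}c_T\,\hat\phi(\pi(T))\Big)^2\Big]\le2(n/B)^{j+1}\,\mathbf E_U[\phi^2].$$

*Proof.* For each $T$, the set $\pi(T)$ is uniform over a family of $B^{|T|}$ sets, and these families are disjoint. Let $\omega_T$ be the sum of the squared Fourier coefficients of $\phi$ over the family of $T$. By the triangle inequality in $L^2(\pi)$ and Cauchy–Schwarz, the left side is at most
$$\Big(\sum_{|T|>j}\sqrt{\omega_TB^{-|T|}}\Big)^2\le\sum_T\omega_T\cdot\sum_{i>j}(n/B)^i .$$
Parseval's identity and $B\ge2n$ give the claim. ∎

The next proposition says that an SQ algorithm must pay for the whole deviation of the hidden tier.

**Proposition IV.3.** *Let $\theta\in(0,1)$ and $B\ge100n/\theta^3$. Consider a randomized algorithm that makes $q$ queries of tolerance $\tau\ge2\beta$, where*
$$q/\tau^2\le(B/n)^{t+1}/500 .$$
*There are a choice of $\pi$ and valid answers for the population $(\nu_\pi,p_\pi)$ such that, with probability more than $2/3$, the algorithm outputs a ranking with adjacency at least $\delta\Delta-4\theta$.*

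*Proof.* Call $(U,v)$ the *null* population. We answer each query by its null expectation whenever this is valid, and by its true expectation otherwise. Fix the algorithm's coins, and let $\hat r$ be its output when all answers are null. Neither $\hat r$ nor the queries in this run depend on $\pi$.

First, we show that for most $\pi$ the algorithm does output $\hat r$. Write a query as $\phi_0(x)+(y-v)\phi_1(x)$, where $|\phi_0|\le1$ and $|\phi_1|\le2$. Let
$$b_T=\mathbf E_\nu[(p^+-v)\chi_T]=\delta\,\mathbf E_{\mathcal D}[(p-v)\chi_{T\cap[d]}].$$
By Lemma IV.1, the true expectation minus the null expectation equals
$$\sum_{|T|\le t}b_T\hat\phi_1(\pi(T))+\sum_{|T|>t}\Big(\hat\nu(T)\hat\phi_0(\pi(T))+b_T\hat\phi_1(\pi(T))\Big).$$
The first sum has magnitude at most $(n+1)^t\cdot\delta\beta\cdot2=\beta\le\tau/2$. By Lemma IV.2, the second has second moment at most $18(n/B)^{t+1}$. By Markov's inequality and a union bound, some null answer is invalid with probability at most $72q(n/B)^{t+1}/\tau^2\le0.144$.

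Next, we show that the prefixes of $\hat r$ do not single out the hidden tier. Group the prefixes $A$ by the value of $\lfloor U(A)/\theta\rfloor$, and keep the smallest and the largest in each group. At most $4/\theta$ prefixes are kept. For each of them, Lemma IV.2 with $j=0$ bounds the second moments of $\mu_\pi(A)-U(A)$ and $\nu_\pi(A)-U(A)$ by $2n/B$. So all of these differences are at most $\theta$ in magnitude, except with probability $16n/(B\theta^3)\le0.16$. Every prefix lies between two kept prefixes whose uniform measures differ by less than $\theta$. Hence, for every prefix $A$ and every complement $A$ of a prefix,
$$|\mu_\pi(A)-U(A)|\le2\theta,\qquad|\nu_\pi(A)-U(A)|\le2\theta. \tag{1}$$

Now take any $\hat p\in\mathcal P(\hat r)$, and let $e=\mathbf E_U|\hat p-v|$. We have
$$|\hat p-v|=\int_v^1\mathbf 1[\hat p>u]\,du+\int_0^v\mathbf 1[\hat p\le u]\,du .$$
By (1), the mean of $|\hat p-v|$ is therefore within $2\theta$ of $e$ under both $\mu_\pi$ and $\nu_\pi$. The measure $\nu_\pi-\delta\mu_\pi$ is supported where $p_\pi=v$, so
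$$\begin{aligned}\mathbf E_{\nu_\pi}|\hat p-p_\pi|&=\delta\,\mathbf E_{\mu_\pi}|\hat p-p_\pi|+\mathbf E_{\nu_\pi}|\hat p-v|-\delta\,\mathbf E_{\mu_\pi}|\hat p-v|\\&\ge\delta\Delta+(e-2\theta)-2\delta(e+2\theta)\\&\ge\delta\Delta-4\theta,\end{aligned}$$
where the second line uses the triangle inequality and the third uses $\delta\le1/2$.

For each setting of the coins, the two failure probabilities sum to less than $1/3$. Averaging over the coins gives the required $\pi$. ∎

### B. From learners to evidence

Hiding a tier multiplies by $\delta$ both its deviation and the error of any competitor. Their ratio is preserved, and so a learner's factor bounds the deviation of every tier with small bias.

**Theorem IV.4** (Formal restatement of Theorem 2)**.** *Suppose that a class of predictors $\mathcal H$ has an efficient SQ learner with exponent $c$ and factor $\varphi(k,L)$. Let $t=12c$. There is a constant $c'$ such that the following holds for all $k\le d$ and $\varepsilon\in(0,1)$, with $\alpha=(\varepsilon/2d)^{c'}$. In every population on $\{\pm1\}^d$, for every $h\in\mathcal H_k$ applied to any $k$ attributes, every $(\mathcal C^t,\alpha)$-reflexive-evidence-consistent ranking $r$ satisfies*
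$$\mathrm{adj}(r)\le\varphi(k,2t+1)\cdot\|p^*-h\|_1+\varepsilon .$$

*Proof.* Write $\varphi=\varphi(k,2t+1)$. With $n$ and $\delta$ as above, set
$$\theta=\delta\varepsilon/10,\qquad K=\lceil100/\theta^3\rceil,\qquad N=n^2K,\qquad\beta_0=K^{-4c}/2 .$$
Then $B=nK$, and $K\ge\max\{n,1/\theta,500\}$, so that $N/\theta\le K^4$. When run with accuracy $\theta$, the learner has $\tau\ge2\beta_0$ and $q/\tau^2\le K^{12c}\le K^{t+1}/500$.

Let $\tilde p$ be the witness of $r$. Regard each tier $Q$ of positive mass as a population, with $v$ equal to the value of $\tilde p$ on $Q$. Let $\beta_Q$ and $\Delta_Q$ be its bias and deviation.

Suppose $\beta_Q\le\beta_0$, and apply Proposition IV.3 to $Q$. Extend $h$ using the same flags and the same $v$. In the population $(\nu_\pi,p_\pi)$, this extension has error exactly $\delta\,\mathbf E[|p^*-h|\mid Q]$. The conclusion of the proposition and the learner's guarantee hold together with positive probability. Therefore
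$$\delta\Delta_Q-4\theta\le\varphi\,\delta\,\mathbf E[|p^*-h|\mid Q]+\theta,$$
which gives
$$\Delta_Q\le\varphi\,\mathbf E[|p^*-h|\mid Q]+\varepsilon/2. \tag{2}$$

It remains to bound the mass of the other tiers. Summing Lemma II.4 over the characters of degree at most $t$ gives $\sum_Q\mathcal D(Q)\beta_Q\le2\alpha(2d+2)^t$. Since $1/\beta_0$ is polynomial in $d/\varepsilon$, a large enough $c'$ makes this at most $\beta_0\varepsilon/2$. The tiers with $\beta_Q>\beta_0$ then have total mass at most $\varepsilon/2$. Averaging (2) over the rest yields $\|\tilde p-p^*\|_1\le\varphi\|p^*-h\|_1+\varepsilon$. ∎

### C. The exponent of a single ranking

For a ranking $r$ of $\{\pm1\}^k$ with at least two tiers, let $\deg(r)\ge1$ be the least $t$ such that $r$ is $(t,W)$-separable for some $W$.

**Theorem IV.5** (Formal restatement of Theorem 3)**.** *Fix $r$, let $L=2\deg(r)-1$, and fix a sufficiently small $\varepsilon>0$. Consider realizable learning of $\mathcal P(r)$ with $L$ flags, as $N\to\infty$. The algorithm of Proposition II.3 succeeds with $O(N^{\deg(r)})$ queries of constant tolerance. Every learner that makes $q$ queries of tolerance $\tau$ has $q/\tau^2=\Omega(N^{\deg(r)})$.*

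*Proof.* For the upper bound, the slack required by Proposition III.3 does not depend on $N$.

For the lower bound, let $t=\deg(r)-1$. For some prefix $A$, no polynomial of degree at most $t$ has the sign of $F_A$ everywhere. By the separating hyperplane theorem, the origin lies in the convex hull of the vectors $(F_A(z)\chi_T(z))_{|T|\le t}$. This gives a distribution under which $p=\mathbf 1_A$ and $v=1/2$ have bias 0 and deviation $1/2$. Apply Proposition IV.3 with $\theta=\delta/16$. For $\varepsilon<\delta/4$ and large $N$, a successful learner must have $q/\tau^2>(\lfloor N/n\rfloor/n)^{t+1}/500$. ∎

## V. THE LIMITS OF POLYNOMIAL TIME

We turn to learners that may use their samples in any way. Our assumption originates in [28], [29]. It is a weak form of the standard conjecture that the problem below requires time $m^{\Omega(\kappa)}$ (see [30]).

**Assumption V.1** (Sparse noisy parity)**.** *For every $c$ there are an integer $\kappa\ge2$ and a rational $\eta\in(0,1/2)$ such that no randomized algorithm running in time $O(m^c)$ distinguishes the following two sources with advantage $1/2$ for all large $m$. Each source returns independent pairs consisting of a uniform $\kappa$-subset $I\subseteq[m]$ and a bit. In the planted source, the bit is $\bigoplus_{i\in I}s_i$, flipped with probability $\eta$, for a fixed uniform secret $s\in\{0,1\}^m$. In the null source, the bit is uniform.*

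### A. Obtaining a distribution by local conditioning

A reduction from this problem naturally produces individuals whose traits are uniform. We need them to follow a prescribed distribution, and we will arrange this by declaring some individuals exceptional. The test for being exceptional must be local, and it must not create new low-degree evidence. In this section, we identify a bit $b\in\mathbb F_2$ with the sign $(-1)^b$.

**Lemma V.2** (Local conditioning)**.** *There is an absolute constant $w$ with the following property. Let $t\ge1$, and let $\Gamma(z,\omega)$ be a satisfiable circuit with $S$ inputs and binary NAND gates in total. Let $\mathcal D(z)$ be proportional to the number of $\omega$ with $\Gamma(z,\omega)=1$. There is a system of $O_t(S)$ constraints, each on at most $w$ bits of a string $u=(z,\dots)$ of length $O_t(S)$, such that for a uniformly random solution $u$:*

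1. *$z$ has distribution $\mathcal D$;*
2. *if $|T|\le t/2$, then $\mathbf E[\chi_T(u)\mid z]$ is a function of at most $t$ coordinates of $z$.*

*Proof.* Represent the value of each input and gate $e$ as the sum $\langle e\rangle$ of $t+1$ *share* bits. Call $z$ and the shares the *base* bits. Impose the following equations over $\mathbb F_2$:

- $\langle e\rangle+z_i=0$, where $e$ is the input that reads $z_i$;
- $\langle e\rangle+\langle e'\rangle\langle e''\rangle+1=0$, for each gate $e$ with inputs $e'$ and $e''$;
- $\langle e\rangle+1=0$, where $e$ is the output.

A solution consists of an accepted pair $(z,\omega)$ and a choice of shares, and every accepted pair has the same number of choices. So in a uniform solution $z\sim\mathcal D$, and any $t$ shares are uniform and independent of $z$.

These equations are too wide, so we replace each one by local constraints. There are arbitrarily large graphs, of degree at most an absolute constant $w-2$, in which every set $Y$ of at most half the vertices has at least $|Y|$ outgoing edges [31]. Expand the equation as a sum of $O(t^2)$ monomials, each in at most two base bits. Place the monomials on distinct vertices of such a graph, and place 0 on the remaining vertices. Introduce a new bit for each edge. At each vertex, require that the incident edge bits sum to its monomial. Each of these constraints involves at most $w$ bits.

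The graph is connected. Hence, given the base bits, the constraints can be satisfied exactly when the monomials sum to zero, and the solutions then form a coset of the cycle space. The size of this coset does not depend on the base bits. This proves the first claim.

For the second claim, condition on the base bits. The edge bits of different graphs are then independent. Let $T'$ be the set of edges of one graph that lie in $T$. The mean of $\chi_{T'}$ over a coset is 0 unless $T'$ is orthogonal to the cycle space, that is, unless $T'$ is the set of edges leaving some vertex set $Y$. In that case we may take $Y$ to contain at most half the vertices, so $|Y|\le|T'|$. Summing the constraints over $Y$ shows that $\chi_{T'}$ is determined by the monomials on $Y$.

Altogether, the conditional mean of $\chi_T$ is a function of at most $2|T|\le t$ base bits. Averaging over the shares among them leaves a function of at most $t$ coordinates of $z$. ∎

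### B. An efficient razor implies separability

If a set is not separable, we can perturb its outcomes slightly so that all low-degree evidence vanishes *exactly*. A razor must tolerate this perturbation.

**Theorem V.3.** *Under Assumption V.1, every class of rankings that has an efficient razor is separable.*

*Proof.* Let $c$ be the exponent of the razor. Take $\kappa$ and $\eta$ from Assumption V.1 for the exponent $wc+2$, and let $t=2\kappa^2$.

Let $A$ be a prefix of a ranking $r\in R_k$, write $F=F_A$, and suppose that $A$ is not $(t,W)$-separable, where $W\ge2$. We will construct populations with
$$N=O_t\big((k+1)^{t+1}\log W\big) \tag{3}$$
attributes, and show that $W<48N^c$. Together, these two bounds limit $W$ to a fixed polynomial in $k$, which proves the theorem.

*A dual witness.* The space of polynomials of degree at most $t$ is disjoint from the compact convex set $\{g:1\le Fg\le W\}$. So some $\psi:\{\pm1\}^k\to\mathbb R$ with $\sum_z|\psi(z)|=1$ is orthogonal to this space and has positive inner product with every member of that set. Call $z$ *wrong* if $\psi(z)F(z)<0$. Taking $g=WF$ on the wrong points and $g=F$ elsewhere shows that the wrong points carry less than $1/W$ of the mass of $|\psi|$.

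Keep the signs of $\psi$ fixed and minimize this mass. This is a linear program with at most $J=(k+1)^t+1$ equality constraints. We may therefore assume that $\psi$ is rational and is supported on at most $J$ points.

Let $\ell=\lceil\log_2(WJ)\rceil$. On the support of $\psi$, define
$$M(z)=\lceil2^\ell|\psi(z)|\rceil,\qquad G(z)=2^\ell\psi(z)/M(z),$$
and let both be 0 elsewhere. Let $\mathcal D$ be proportional to $M$. Then $|G|\le1$, and $G$ is orthogonal under $\mathcal D$ to every function of at most $t$ coordinates. Moreover,
$$\mathbf E_{\mathcal D}|G-F|=\frac{\sum_z|2^\ell\psi(z)-M(z)F(z)|}{\sum_zM(z)}\le\frac{2\cdot2^\ell/W+J}{2^\ell}\le\frac3W. \tag{4}$$

The circuit that accepts $z$ and an $\ell$-bit integer $\omega$ when $\omega<M(z)$ has size $O(J(k+\ell))$. Lemma V.2 turns it into $L$ constraints on $n$ bits. Let $\Omega$ be their solution set, let $\zeta=|\Omega|/2^n$, and define
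$$b(u)=G(z)\cdot\mathbf 1_\Omega(u).$$
By the lemma, $\hat b(T)=\zeta\cdot\mathbf E_{\mathcal D}\big[G\cdot\mathbf E[\chi_T\mid z]\big]=0$ whenever $|T|\le\kappa^2$.

Put $N=n+L$, which satisfies (3). Assume for contradiction that $W\ge48N^c$. Then (4) gives $\mathbf E_{\mathcal D}|G|\ge1/2$. From here on, everything defined so far is a constant.

*The population.* Divide the secret into $n$ tables $s_1,\dots,s_n$ of $m$ bits each and one spare bit, ignoring fewer than $n$ leftover bits. For each $j\in[n]$, an individual has an independent uniform attribute $(i_j,a_j)\in[m]\times\{0,1\}$. It determines the trait $u_j=s_j(i_j)\oplus a_j$, so $u$ is uniform.

For each constraint, we add an attribute that lists the pairs $(i_j,a_j)$ of the bits in that constraint. Whether the constraint holds is then a trait, which we use as a flag. There are $N$ attributes, and an alphabet of size $(2m)^w$ suffices. Let $\rho=1-2\eta$, and define
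$$\lambda=\frac{\rho^n}{4\sum_T|\hat b(T)|},\qquad p^*=\frac12+\lambda\,b(u).$$
Here $\lambda\le1/2$, because $\sum_T|\hat b(T)|\ge\max|b|\ge1/2$. The predictor $h=\frac12+\lambda F$ lies in $\mathcal P(r)$. By (4), its extension with exceptional value $1/2$ satisfies $\|p^*-h^+\|_1\le3\lambda\zeta/W$. When run with $\varepsilon=\lambda\zeta/16$, the razor therefore outputs, with probability at least $2/3$, a ranking $\hat r$ with
$$\mathrm{adj}(\hat r)\le\lambda\zeta/8. \tag{5}$$

*Sampling without the secret.* Suppose that we know the spare bit. Choose $T$ with probability proportional to $|\hat b(T)|$. Since $|T|>\kappa^2$, we can partition $T$ into $e=\lceil|T|/\kappa\rceil$ parts, each of size $\kappa$ or $\kappa-1$.

For each part, draw equations until one has exactly one index in each table of the part and, if the part has size $\kappa-1$, also contains the spare bit. This takes $O(m)$ draws in expectation. It supplies independent uniform indices $i_j$ for $j\in T$. Choose the other indices and all the $a_j$ uniformly. The resulting individual $x$ has the required distribution, whatever $T$ was.

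Add up the right-hand sides of the $e$ equations and the bits $a_j$ for $j\in T$, and cancel the spare bit. Let $\sigma\in\{\pm1\}$ be the corresponding sign. For the planted source, $\mathbf E[\sigma\mid x,T]=\rho^e\chi_T(u)$. Output $y=1$ with probability
$$\tfrac12+\tfrac14\,\rho^{n-e}\,\mathrm{sgn}(\hat b(T))\,\sigma .$$
Averaging over $T$ gives $\mathbf E[y\mid x]=p^*(x)$ exactly. For the null source, $y$ is a fair coin that is independent of $x$.

*The distinguisher.* Run the razor on these samples, stopping it at its time bound. Let $Z$ be the maximum of $|\mathbf E[(y-\frac12)\mathbf 1_{A'}]|$ over the prefixes $A'$ of its output. For the null source, $Z=0$.

For the planted source, suppose that (5) holds, and let $\hat p\in\mathcal P(\hat r)$ attain the adjacency. Since $|p^*-\frac12|\le\lambda$ and $\mathbf E_{\mathcal D}[G^2]\ge1/4$,
$$\mathbf E\big[(p^*-\tfrac12)(\hat p-\tfrac12)\big]\ge\mathbf E\big[(p^*-\tfrac12)^2\big]-\lambda\|\hat p-p^*\|_1\ge\lambda^2\zeta/8 .$$
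The predictor $\hat p$ is a convex combination of indicators of prefixes, and $\mathcal X$ is itself a prefix. So the left side is at most $2Z$, and $Z\ge\lambda^2\zeta/16$.

The prefixes form a chain, which has VC dimension at most 1. Hence a constant number of fresh samples estimates $Z$ within $\lambda^2\zeta/64$ with probability $0.99$. Try both values of the spare bit, and accept if either estimate exceeds $\lambda^2\zeta/32$. The expected running time is $O(m^{wc+2})$. If we stop after 100 times this bound, we accept the planted source with probability at least $0.64$ and the null source with probability at most $0.02$. This contradicts Assumption V.1. ∎

The same reduction applies to learners that tolerate no error in the model.

**Corollary V.4.** *Under Assumption V.1, if $R$ has a realizable learner that runs in time $\mathrm{poly}(N,|\Sigma|,1/\varepsilon)$, then $\deg(r)$ is bounded over $R$.*

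*Proof.* Choose $t$ as above. If $F_A$ is not the sign of any polynomial of degree at most $t$, then, as in Theorem IV.5, a rational distribution $\mathcal D$ makes $F_A$ orthogonal to all such polynomials. Let $M$ be an integer-valued multiple of $\mathcal D$, and let $G=F_A$. Then $p^*=h^+$, and the rest of the proof is unchanged. ∎

We can now assemble the characterization.

**Theorem V.5** (Formal restatement of Theorem 1)**.** *For a class of rankings $R$, the following are equivalent.*

*(a) $R$ has an efficient realizable SQ learner.*

*(b) There are constants $t$ and $c$ such that, for all $k$, all $\varepsilon\in(0,1)$, all $r\in R_k$ and all populations on $\{\pm1\}^k$ with $p^*\in\mathcal P(r)$, every $(\mathcal C^t,(\varepsilon/2k)^c)$-reflexive-evidence-consistent ranking has adjacency at most $\varepsilon$.*

*(c) $R$ is separable.*

*Each of them implies the following statement, and under Assumption V.1 is implied by it.*

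*(d) $R$ has an efficient razor.*

*Proof.* Theorem IV.4 with $\varphi=\infty$ shows that (a) implies (b). Proposition III.4 shows that (b) implies (c), because $\mathbf 1_A\in\mathcal P(r)$ for every prefix $A$. Given (c), run the algorithm of Proposition II.3 on $\mathcal C^t$, with $\alpha$ a sufficiently small polynomial in $\varepsilon/(N|\Sigma|)$. By Proposition III.3, its factor is $(W(k)+1)(L+1)\le N^{O(1)}$. This gives both (a) and (d). Finally, Theorem V.3 shows that (d) implies (c) under the assumption. ∎

For binary attributes, the slack in Proposition III.3 does not depend on $N$. So (a), which places no bound on running time, already yields a polynomial-time learner that uses only $\mathrm{poly}(k,L,1/\varepsilon,\log N)$ samples.

## VI. LEARNING FROM A SECOND OUTCOME

A group's success rate cannot show that all of its members have the *same* probability of success. This is why a learner cannot recognize the flags. Suppose instead that each individual comes with two outcomes $y$ and $y'$, which are independent given $x$, and that queries may depend on both.

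**Theorem VI.1** (Formal restatement of Theorem 4)**.** *Let $\mathcal H$ be a class of predictors, and let attributes be binary. Suppose that an efficient SQ algorithm finds a predictor within $\ell_1$-distance $\varepsilon$ of $p^*$ whenever $p^*$ is an extension with no flags. Then, with two outcomes per individual, an efficient SQ algorithm does so for extensions with any number of flags.*

*Proof.* Let $v$ be the exceptional value, and let $\lambda=\varepsilon^2/(11N)$. For each multiple $u$ of $\lambda$ in $[0,1]$, we build a predictor $p_u$.

For each of the $2N$ groups $S$ that fix one attribute, estimate
$$\mathbf E[\mathbf 1_S\cdot(y-u)(y'-u)]=\mathbf E[\mathbf 1_S\cdot(p^*-u)^2]$$
within $\lambda^2$. Let $E_u$ be the union of the groups whose estimate is at most $2\lambda^2$, and set $p_u=u$ on $E_u$. This contributes at most $6N\lambda^2\le6\lambda$ to $\mathbf E[(p_u-p^*)^2]$.

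Next, estimate the mass outside $E_u$ within $\lambda$. If the estimate is at most $2\lambda$, set $p_u=u$ there too. Otherwise the mass is at least $\lambda$, and we define $p_u$ there by running the given algorithm on the conditional population with accuracy $\lambda$. A conditional query of tolerance $\tau$ is simulated by the ratio of two queries of tolerance $\lambda\tau/4$.

If $|u-v|\le\lambda$, then $E_u$ contains every flagged individual. Outside $E_u$, the truth therefore agrees with an extension that has no flags. With probability at least $2/3$, we obtain $\mathbf E[(p_u-p^*)^2]\le9\lambda$.

Finally, $\mathbf E[(y-p_u)^2]$ differs from $\mathbf E[(p_u-p^*)^2]$ by a term that does not depend on $u$. Estimate it within $\lambda$ for every $u$, and output the best predictor. Its mean squared distance to $p^*$ is at most $11\lambda\le\varepsilon^2$, so its $\ell_1$-distance is at most $\varepsilon$. ∎

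For example, let $\mathcal H$ consist of the indicators of halfspaces. This class is efficiently SQ learnable [6], so with two outcomes it is learnable with an exception. It contains the non-separable set of Example III.2. By Theorem IV.4 and Proposition III.4, with one outcome no efficient SQ algorithm can learn it with an exception, even if it need only output a ranking.
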